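# Sharp Last-Iterate Error Floors for General Parameterized Policies in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized primal-dual natural policy gradient method solves a Constrained Markov Decision Process (CMDP) up to an error floor, which is caused by the transferred compatibility approximation error $\epsilon_{\rm bias}$ of the policy class. The best known bound on its last-iterate floor is $\mathcal O(\epsilon_{\rm bias}^{1/6})$, whereas methods that average their iterates reach $\mathcal O(\epsilon_{\rm bias}^{1/2})$. We determine the worst-case last-iterate floor for every regularization level, up to logarithmic factors. Under the best regularization it is $\tilde\Theta(\epsilon_{\rm bias}^{3/14})$. The lower bound comes from a five-parameter policy class on which the method oscillates forever, even with exact gradients. We also show that the last iterate attains $\tilde{\mathcal O}(\epsilon_{\rm bias}^{1/2})$ when the dual learning rate exceeds the primal one by a factor of order $1/\epsilon_{\rm bias}$, and that no polynomially smaller speed-up suffices.

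## 1 Introduction

In a CMDP, an agent maximizes its discounted reward subject to a constraint on a second discounted quantity. When the constraint encodes safety, the policy that is actually deployed must satisfy it. This motivates guarantees for the last iterate of a learning algorithm.

With a parameterized policy class, such a guarantee has two parts. One vanishes as the learning rate decreases and the budget grows. The other, which we call the *floor*, depends on the approximation error $\epsilon_{\rm bias}$ of the class and remains however much data is collected.

For averaged iterates, the floor is $\mathcal O(\epsilon_{\rm bias}^{1/2})$ (Ding et al., 2022; Mondal & Aggarwal, 2024). For the last iterate, Mondal & Aggarwal (2026) regularize both players of the primal-dual natural policy gradient (NPG) method. Their algorithm, PDR-ANPG, has floor $\mathcal O(\epsilon_{\rm bias}^{1/6})$. Thus, accuracy $\epsilon$ calls for a class with error $\epsilon^2$ in the first case and $\epsilon^6$ in the second. We know of no lower bound that accounts for this difference.

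> **How much does the regularized primal-dual NPG method really amplify the approximation error in its last iterate, and what does it take to remove the amplification?**

### 1.1 Contribution and Challenges

| Analysis | Last-iterate floor | Parameterization |
|---|---|---|
| Ding et al. (2023) | $\tilde{\mathcal O}(\epsilon_{\rm bias}^{1/8})$ | Log-linear |
| Lu et al. (2026b) | $\tilde{\mathcal O}(\epsilon_{\rm bias}^{1/4})$ | Log-linear, fitted on a coreset |
| Mondal & Aggarwal (2026) | $\mathcal O(\epsilon_{\rm bias}^{1/6})$ | General |
| **This work**, equal learning rates | $\tilde\Theta(\epsilon_{\rm bias}^{3/14})$ | General |
| **This work**, ratio $1\le\beta\le1/\epsilon_{\rm bias}$ | $\tilde\Omega(\epsilon_{\rm bias}^{3/14}\beta^{-2/7})$ | General |
| **This work**, ratio of order $1/\epsilon_{\rm bias}$ | $\tilde\Theta(\epsilon_{\rm bias}^{1/2})$ | General |

*Table 1: Floors under tuned regularization. Here $\beta$ is the ratio of the dual to the primal learning rate. The first two rows use their own measures of approximation error.*

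Let $\delta=\sqrt{\epsilon_{\rm bias}}$ and let $\tau$ be the regularization parameter. With equal learning rates, we prove that the worst-case floor is
$$\tilde\Theta\Big(\tau+\min\big\{1,\ \delta^{1/2}\tau^{-1/2},\ \delta^{3/2}\tau^{-5/2}\big\}\Big).$$
The third entry of the minimum and the matching lower bound are new. The best choice is $\tau=\delta^{3/7}$, which gives the exponent $3/14$. We also determine, up to logarithms, how much faster the dual player must be to recover the square root.

The difficulty in the upper bound is that the existing potential estimate is tight. The KL divergence from the regularized optimum can stay at order $\delta/\tau$, up to logarithms. We therefore track the constraint value directly. Together with the multiplier, it forms a weakly damped oscillator. Because the NPG is an *orthogonal* projection of the advantage, this oscillator is forced much more weakly than the potential suggests.

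The same orthogonality makes the lower bound difficult. The errors cannot be chosen freely at each step. They must be the least-squares residuals of one fixed class, and must be small for every parameter, multiplier and regularization level. We build a class whose Fisher information on a few rare actions varies in phase with the oscillation and thereby sustains it.

### 1.2 Related Works

**Last-iterate guarantees:** The potential argument that we start from is due to Ding et al. (2023), and Mondal & Aggarwal (2026) extended it to general policies. Tran et al. (2026) use it in the online setting and obtain the cube root of an unsquared error, which corresponds to the same sixth root. Lu et al. (2026a,b) analyze augmented Lagrangian and dual descent methods for log-linear policies. Montenegro et al. (2024) use two time scales under gradient domination, with a floor that depends on a Fisher non-degeneracy constant (see the comparison in Lu et al., 2026b). All these results are upper bounds.

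**Fisher non-degeneracy:** Naskar et al. (2026) show for unconstrained MDPs that *uniform* Fisher non-degeneracy and a small transferred error force every policy in the class to be near-optimal. We therefore assume non-degeneracy only away from the boundary of the simplex. Our floors do not depend on its constant.

**Oscillations:** The oscillator view of multiplier methods is classical (Platt & Barr, 1987; Stooke et al., 2020). Baelde (2026) exhibits parametric resonance driven by a periodic mismatch in a non-stationary CMDP. Our CMDP is stationary, and the policy class itself produces the modulation. The construction uses the corrugation idea of Nash (1954) and first-order averaging (Sanders et al., 2007).

## 2 Notations

| Notation | Definition |
|---|---|
| $h$, $\delta$, $E$ | $1/(1-\gamma)$, $\ \sqrt{\epsilon_{\rm bias}}$, $\ \delta/\tau$ |
| $\eta$, $\beta\eta$ | Primal and dual learning rates |
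| $(\pi_\tau^*,\lambda_\tau^*)$, $\mathcal L^*$ | Regularized saddle point and its value |
| $\mu$, $y$ | $\lambda-\lambda_\tau^*$ and $J_c^\pi-J_c^{\pi_\tau^*}$ |
| $\ell$, $D$ | $\log(\pi/\pi_\tau^*)$ and $J_\ell^\pi\ge0$ |
| $\mathrm{KL}$ | $\sum_s d^{\pi_\tau^*}(s)\,\mathrm{KL}(\pi_\tau^*(s)\Vert\pi(s))$ |

*Table 2: Main notations. Here $(\pi,\lambda)$ is the current iterate.*

The symbols $\lesssim$ and $\tilde{\mathcal O}$ hide a factor $C\log^C(eA/\delta)$, where $A$ is the number of actions. The constant $C$ depends only on upper bounds for $h$ and $1/c_{\rm slat}$.

## 3 Formulation

A CMDP is a tuple $(\mathcal S,\mathcal A,r,c,P,\gamma,\rho)$ with reward $r\in[0,1]$, cost $c\in[-1,1]$, transition kernel $P$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. We take $\mathcal S$ to be finite, with every state reachable from $\rho$. None of our floors depends on $|\mathcal S|$.

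For a utility $g$, let $V_g^\pi$, $Q_g^\pi$ and $A_g^\pi$ be the discounted value, action-value and advantage functions, and let $J_g^\pi=\mathbb E_{s\sim\rho}V_g^\pi(s)$. The normalized state and state-action occupancy measures are $d^\pi$ and $\nu^\pi$. The performance difference lemma (Agarwal et al., 2021) states that $J_g^{\pi'}-J_g^\pi=h\,\mathbb E_{\nu^{\pi'}}A_g^\pi$.

Let $\pi^*$ maximize $J_r^\pi$ over all policies subject to $J_c^\pi\ge0$, and define
$$\mathrm{Err}(\pi)=\max\{J_r^{\pi^*}-J_r^\pi,\ -J_c^\pi,\ 0\}.$$

**Assumption 1.** Some policy satisfies $J_c^\pi\ge c_{\rm slat}>0$.

Put $\lambda_{\max}=4h/c_{\rm slat}\ge4$ and $\Lambda=[0,\lambda_{\max}]$. By strong duality (Mondal & Aggarwal, 2026, Lemma 1), some $\lambda^*\in[0,\lambda_{\max}/4]$ satisfies $J_r^\pi+\lambda^*J_c^\pi\le J_r^{\pi^*}$ for all $\pi$.

## 4 Algorithm and Its Error Floor

For $\tau\in(0,1]$, the regularized Lagrangian is
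$$\mathcal L_\tau(\pi,\lambda)=J^\pi_{r+\lambda c-\tau\log\pi}+\tfrac\tau2\lambda^2 .$$
It has a unique saddle point $(\pi_\tau^*,\lambda_\tau^*)$ over all policies and $\lambda\in\Lambda$ (Ding et al., 2023). We set $\pi_0^*=\pi^*$.

Let $\{\pi_\theta:\theta\in\mathbb R^{\rm d}\}$ be a class of fully supported policies with Fisher matrix $F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[\nabla\log\pi_\theta\otimes\nabla\log\pi_\theta]$. The NPG is $\omega_\tau^*(\theta,\lambda)=F(\theta)^\dagger\nabla_\theta\mathcal L_\tau(\pi_\theta,\lambda)$. By the policy gradient theorem (Mondal & Aggarwal, 2026, Lemma 2),
$$\omega_\tau^*\cdot\nabla\log\pi_\theta=h\,\Pi A^{\pi_\theta}_{r+\lambda c-\tau\log\pi_\theta},\tag{1}$$
where $\Pi$ is the orthogonal projection in $L^2(\nu^{\pi_\theta})$ onto the span of the scores. For $\beta\ge1$, we study the recursion
$$\theta_{k+1}=\theta_k+\eta\,\omega_\tau^*(\theta_k,\lambda_k),\qquad \lambda_{k+1}=\mathcal P_\Lambda\big[\lambda_k-\beta\eta\,(J_c^{\pi_{\theta_k}}+\tau\lambda_k)\big],\tag{2}$$
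where $\mathcal P_\Lambda$ projects onto $\Lambda$. PDR-ANPG is the sample-based version of (2) with $\beta=1$.

An *instance* consists of a CMDP, a policy class and an initial point. For a quantity $f_k$ evaluated along (2), define
$$\overline{\lim}\,f=\inf_{t_0,\eta_0>0}\ \sup\{f_k:\ \eta\le\eta_0,\ \eta k\ge t_0\}.$$
The **floor** of the instance is $\overline{\lim}\,\mathrm{Err}(\pi_{\theta_k})$. It is the error that survives arbitrarily small learning rates and arbitrarily long runs.

## 5 Last-Iterate Floor Analysis

**Assumption 2.** The score $\nabla_\theta\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$.

**Assumption 3.** For some $\epsilon_{\rm bias}\in(0,1)$ and all $\theta\in\mathbb R^{\rm d}$, $\lambda\in\Lambda$, $\tau'\in[0,1]$,
$$\mathbb E_{\nu^{\pi^*_{\tau'}}}\Big[\big(\omega_{\tau'}^*(\theta,\lambda)\cdot\nabla\log\pi_\theta-hA^{\pi_\theta}_{r+\lambda c-\tau'\log\pi_\theta}\big)^2\Big]\le\epsilon_{\rm bias}.$$

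**Assumption 4.** For each $p>0$ there is $\mu_F(p)>0$ such that $F(\theta)\succeq\mu_F(p)I$ whenever $\min_{s,a}\pi_\theta(a|s)\ge p$.

Assumptions 1–3 are those of Mondal & Aggarwal (2026). Assumption 4 is weaker than their uniform version. For example, it holds for tabular softmax policies with one logit fixed in each state.

We write $\dot f\le g$ for $f_{k+1}-f_k\le\eta g_k+\mathcal O(\eta^2)$, and similarly for equalities. The constant in $\mathcal O(\eta^2)$ may depend on the instance, $\tau$ and $\beta$, but not on $k$ or $\eta$. We also use the long-run average
$$[g]=\overline{\lim}\ \eta\tau\sum_{j<k}(1-\eta\tau)^{k-1-j}g_j .$$
For bounded $g\ge0$, this average is subadditive and satisfies $[g]\le\overline{\lim}\,g$ and $[g]^2\le[g^2]$. For bounded $f,g,g'\ge0$, unrolling the recursion gives
$$\dot f\le-\tau f-g+g'\quad\Longrightarrow\quad \tau\,\overline{\lim}\,f\le[g']\ \text{ and }\ [g]\le[g'].\tag{3}$$
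The hypothesis of (3) is needed only for large $\eta k$.

### 5.1 Analysis of the Potential

The soft Bellman equation (Nachum et al., 2017) gives $r+\lambda_\tau^*c-\tau\log\pi_\tau^*=V-\gamma PV$ for some $V$ with $|V|\le h(1+\lambda_{\max}+\log A)$. A utility of the form $V-\gamma PV$ has zero advantage and the same value under all policies. Therefore,
$$A^\pi_{r+\lambda c-\tau\log\pi}=\mu A_c^\pi-\tau A_\ell^\pi,\qquad \mathcal L_\tau(\pi,\lambda)-\mathcal L_\tau(\pi_\tau^*,\lambda)=\mu y-\tau D,\qquad \ell\lesssim1/\tau.\tag{4}$$

The first lemma is the known potential recursion, with the term $\tau D$ retained.

**Lemma 1.** Let Assumptions 1–4 hold and put $\Phi=\mathrm{KL}+\mu^2/(2\beta)$. For small $\eta$, the action probabilities along (2) are bounded away from zero and the NPG is bounded, uniformly in $k$ and $\eta$. Moreover,
$$\dot{\mathrm{KL}}\le\delta-\tau\mathrm{KL}-\tau D+\mu y,\qquad (\mu^2)^{\displaystyle\cdot}\le-2\beta(\mu y+\tau\mu^2).\tag{5}$$
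Consequently, $\overline{\lim}\,\Phi\le E$ and $[D]\le E$.

**Lemma 2.** Let $\underline{\mathcal L}(\pi)=\min_{\lambda\in\Lambda}\mathcal L_\tau(\pi,\lambda)$. Every policy satisfies
$$\mathrm{Err}(\pi)\le\mathcal L^*-\underline{\mathcal L}(\pi)+\tau(h\log A+\lambda_{\max}^2),\qquad 0\le\mathcal L^*-\underline{\mathcal L}(\pi)\le\tau D+\lambda_{\max}|y|.$$

Pinsker's inequality bounds $|y|$ by $\mathcal O(\sqrt E)$, which leads to the sixth root. The next subsection improves this step.

### 5.2 Analysis of the Oscillation

Throughout this subsection, Assumptions 1–4 hold, $\beta=1$ and $\tau\ge\delta$.

Stop each trajectory at an independent time $T$ with $\Pr(T\ge t)=\gamma^t$, and put $\Sigma g=\sum_{t\le T}g(s_t,a_t)$. The subscripts $\pi$ and $*$ refer to the trajectory laws of $\pi$ and $\pi_\tau^*$, and $\|\cdot\|$ denotes the $L^2$ norm. In particular, $\mathbb E_\pi\Sigma g=J_g^\pi$. Define
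$$X=\Sigma A_c^{\pi_\tau^*},\qquad Z_c=\Sigma(\Pi A_c^\pi),\qquad Z_0=-\tau\Sigma(\Pi A_\ell^\pi),\qquad n=\|Z_0\|_\pi .$$
The function $X$ does not depend on the iterate. It satisfies $\mathbb E_\pi X=y$ and $\mathbb E_*X=0$.

**Lemma 3.** Whenever $\Phi\le2E$,
$$\|X-Z_c\|_\pi^2\lesssim E,\qquad \big|\mathbb E_\pi[XZ_0]+\tau y\big|\lesssim\delta+\tau D+\sqrt E\,n.\tag{6}$$
Moreover, with $R=\delta+\tau D+\sqrt E\,n+E^{3/2}$,
$$\dot y=h\mu\,\mathbb E_\pi[X^2]-h\tau y+\tilde{\mathcal O}(R).\tag{7}$$

Together with the dual update, (7) describes an oscillator with stiffness $h\mathbb E_\pi[X^2]$, damping of order $\tau$ and forcing $R$. The forcing is small on average, because a large $n$ quickly decreases the nonnegative quantity $D$.

**Lemma 4.** We have $[R]\lesssim\delta+E^{3/2}$ and $\overline{\lim}\,\tau D\lesssim\delta+E^2/\tau$.

The stiffness can vary by order $\sqrt E$, and treating this variation as forcing would only recover the sixth root. We instead split the stiffness into a multiple of $y$ and a slowly varying remainder, and absorb both into a second potential.

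**Lemma 5.** We have $\overline{\lim}\,|y|\lesssim E+E^{3/2}/\tau$.

### 5.3 Optimality Gap and Constraint Violation

**Theorem 1.** Let Assumptions 1–4 hold and let $\beta=1$. For every $\tau\in(0,1]$ and every initial point,
$$\overline{\lim}\,\mathrm{Err}\ \lesssim\ \tau+\min\big\{1,\ \delta^{1/2}\tau^{-1/2},\ \delta^{3/2}\tau^{-5/2}\big\}.$$

**Theorem 2.** There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\tau\in(0,1]$, $\beta\ge1$ and $\bar\tau=\max\{\tau,\delta\}$. Then some instance satisfying Assumptions 1–4 has
$$\overline{\lim}\,\mathrm{Err}\ \ge\ \frac{1}{12\log^{17}(1/\delta)}\left(\bar\tau+\min\Big\{\sqrt{\frac{\delta}{\beta\bar\tau}},\ \frac{\delta^{3/2}}{\beta\bar\tau^{5/2}}\Big\}\right).$$
The instance has $\gamma=0$, $c_{\rm slat}=1$, at most three states, at most five parameters and $A\le\delta^{-4}$.

**Theorem 3.** Let Assumptions 1–4 hold and let $\beta\ge4h^4/\tau^2$. For every initial point,
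$$\overline{\lim}\,\mathrm{Err}\le\delta+\tau(h\log A+\lambda_{\max}^2).$$

Fix $\gamma_0\in[0,1)$ and $c_0\in(0,1]$. Let $\mathfrak F(\tau,\beta)$ be the supremum of the floor over all instances that satisfy Assumptions 1–4 with $\gamma\le\gamma_0$, $c_{\rm slat}\ge c_0$ and $A\le\epsilon_{\rm bias}^{-2}$.

**Corollary 1.** The following statements hold as $\epsilon_{\rm bias}\to0$.

1. The bound of Theorem 1 equals $\mathfrak F(\tau,1)$ up to logarithmic factors, for every $\tau$. In particular, $\inf_\tau\mathfrak F(\tau,1)=\tilde\Theta(\epsilon_{\rm bias}^{3/14})$.
2. If $1\le\beta\le1/\epsilon_{\rm bias}$, then $\inf_\tau\mathfrak F(\tau,\beta)=\tilde\Omega(\epsilon_{\rm bias}^{3/14}\beta^{-2/7})$.
3. If $\beta\ge4(1-\gamma_0)^{-4}/\epsilon_{\rm bias}$, then $\inf_\tau\mathfrak F(\tau,\beta)=\tilde\Theta(\epsilon_{\rm bias}^{1/2})$.

We close with three remarks.

First, with equal learning rates, a worst-case floor of $\epsilon$ requires $\epsilon_{\rm bias}$ of order $\epsilon^{14/3}$ up to logarithms, and this order suffices. By parts 2 and 3, the least ratio $\beta\ge1$ that relaxes this requirement to $\epsilon^2$ is $\tilde\Theta(1/\epsilon_{\rm bias})$.

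Second, the excess error in Theorem 2 is a sustained oscillation. For every small $\eta$ and an open set of initial points, the constraint violation and the optimality gap each return to the stated order infinitely often. The instance depends on $(\delta,\tau,\beta)$, so the theorem applies to tuning rules that depend only on $\epsilon_{\rm bias}$.

Third, the exact recursion is the small-step limit of the sampled one. Suppose that (2) is run with estimates having locally bounded second moments and bias at most $\epsilon'$. PDR-ANPG provides such estimates (Mondal & Aggarwal, 2026, Lemmas 4 and 8). Fix a window $\eta k\le t$, and stop the sampled run when it leaves a small tube around the exact run. The drift is locally Lipschitz and $\mathcal P_\Lambda$ is non-expansive, so the mean squared distance between the runs obeys $d_{k+1}\le(1+C\eta)d_k+C\eta(\eta+\epsilon'^2)$. Hence the runs agree in probability on the window as $\eta,\epsilon'\to0$. We do not claim a new sample complexity.

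## 6 Conclusions

With equal learning rates and the best regularization, the last-iterate floor of the regularized primal-dual NPG method is $\tilde\Theta(\epsilon_{\rm bias}^{3/14})$. A dual speed-up of $\tilde\Theta(1/\epsilon_{\rm bias})$ is necessary and sufficient to reduce it to $\tilde\Theta(\epsilon_{\rm bias}^{1/2})$. The exact floor remains open for intermediate ratios, for a slower dual player and for several constraints.

## A Proof of Lemma 1

On the set $\{\Phi\le\Phi_0+E+1\}$, the action probabilities are bounded below because $\nu^{\pi_\tau^*}$ has full support. By Assumptions 2 and 4, the NPG is bounded on this set, and one step changes $\log\pi$ by $\eta\,\omega_\tau^*\cdot\nabla\log\pi+\mathcal O(\eta^2)$.

Assumption 3, (4) and the performance difference lemma give
$$\dot{\mathrm{KL}}\le\delta-h\,\mathbb E_{\nu^{\pi_\tau^*}}[\mu A_c^\pi-\tau A_\ell^\pi]=\delta+\mu y-\tau(h\,\mathrm{KL}+D).$$
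The multiplier $\lambda_\tau^*$ is a fixed point of the dual update at $\pi_\tau^*$. Non-expansiveness of the projection therefore gives $|\mu_{k+1}|\le|\mu_k-\beta\eta(y_k+\tau\mu_k)|$. This proves (5) on the set.

Adding the two inequalities yields $\dot\Phi\le\delta-\tau\Phi-\tau D$. By induction, the iterates stay in the set when $\eta$ is small. The remaining claims follow from (3). ∎

## B Proof of Lemma 2

Since $\pi^*$ is feasible and entropy is nonnegative, $\mathcal L^*\ge\underline{\mathcal L}(\pi^*)\ge J_r^{\pi^*}$. Hence, for every $\lambda\in\Lambda$,
$$J_r^{\pi^*}-J_r^\pi-\lambda J_c^\pi\le\mathcal L^*-\underline{\mathcal L}(\pi)+\tau(h\log A+\lambda_{\max}^2).$$
Taking $\lambda=0$ bounds the optimality gap. For $\lambda=\lambda_{\max}$, the left side is at least $-(\lambda_{\max}-\lambda^*)J_c^\pi$. This bounds the violation because $\lambda_{\max}-\lambda^*\ge3$.

The second claim follows from (4) and $\mathcal L_\tau(\pi_\tau^*,\lambda)\ge\mathcal L^*=\max_\pi\underline{\mathcal L}(\pi)$. ∎

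## C Proof of Lemma 3

**Step 1: Identities.** Let $f$ be a fixed trajectory function bounded by a polynomial in $T$. The likelihood-ratio formula, (1) and (4) give
$$(\mathbb E_\pi f)^{\displaystyle\cdot}=h\,\mathbb E_\pi[f(\mu Z_c+Z_0)].\tag{8}$$

Suppose that $\sum_a\pi(a|s)v(s,a)=0$ for all $s$. Conditioning on the past shows that, for every $g$,
$$\mathbb E_\pi[\Sigma g\,\Sigma v]=h\,\mathbb E_{\nu^\pi}[A_g^\pi v].\tag{9}$$
The utility $A_c^{\pi_\tau^*}$ differs from $c$ by a term of the form $V-\gamma PV$, so its advantage under $\pi$ is $A_c^\pi$. Thus (9) shows that $Z_c$ and $Z_0$ are the orthogonal projections of $X$ and $-\tau\Sigma\ell$, in $L^2(\mathbb P_\pi)$, onto the span of the functions $\Sigma\,\partial_i\log\pi_\theta$.

**Step 2: Truncation.** Let $W\ge0$ satisfy $\mathbb E[W|T]\lesssim\delta^{-1}(T+1)^6$ under either trajectory law. Splitting at $T=4h\log(1/\delta)$ gives
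$$\mathbb E[(T+1)^6W]\lesssim\mathbb E W+\delta.\tag{10}$$
Indeed, the upper range has probability at most $\delta^4$, so it contributes $\tilde{\mathcal O}(\delta)$ by Cauchy–Schwarz.

Next, let $0\le g\lesssim1/\delta$ be a function of the state, let $\pi'\in\{\pi,\pi_\tau^*\}$ and let $V=V_g^{\pi'}$. Then
$$\mathbb E_{\pi'}\Sigma(\gamma PV)\le\mathbb E_{\pi'}\Sigma V=\sum_t(t+1)\gamma^t\,\mathbb E_{\pi'}g(s_t)\le\mathbb E_{\pi'}[(T+1)\Sigma g].$$
Two applications of (10) yield
$$\mathbb E_{\pi'}[(T+1)\Sigma(V+\gamma PV)]\lesssim J_g^{\pi'}+\delta.\tag{11}$$

**Step 3: Change of measure.** We have $\Sigma\ell=\log(d\mathbb P_\pi/d\mathbb P_*)$. The squared Hellinger distance between these laws is at most $\mathrm{KL}(\mathbb P_*\Vert\mathbb P_\pi)=h\,\mathrm{KL}\le2hE$. With $\mathcal T=\{\Sigma\ell>1\}$, it follows that
$$\mathbb P_\pi(\mathcal T)\lesssim E,\qquad |\mathbb E_\pi f-\mathbb E_*f|\lesssim\sqrt E\,(\|f\|_\pi+\|f\|_*).\tag{12}$$
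Outside $\mathcal T$, we have $\mathbb P_\pi\le3\mathbb P_*$. Also, $|X|\le2h(T+1)$. Hence (10) and Cauchy–Schwarz give
$$\|X\mathbf 1_{\mathcal T}\|_\pi\lesssim\sqrt E,\qquad \mathbb E_\pi\big[|X\,\Sigma e|\,\mathbf 1_{\mathcal T^c}\big]\lesssim\delta\quad\text{if }\ \mathbb E_{\nu^{\pi_\tau^*}}[e^2]\le\delta^2.\tag{13}$$

Define the residuals $e_c=(\Pi-I)A_c^\pi$ and $e_0=-\tau(\Pi-I)A_\ell^\pi$. Both satisfy the condition in (13). For $e_0$, apply Assumption 3 at $\lambda_\tau^*$. For $e_c$, subtract the residuals at the two endpoints of $\Lambda$.

**Step 4: First bound in (6).** Let $\Delta=V_c^\pi-V_c^{\pi_\tau^*}$. Then
$$Z_c-X=\Sigma e_c+\Sigma(\gamma P\Delta-\Delta).$$
By orthogonality, (9) and (13),
$$\|\Sigma e_c\|_\pi^2=-\mathbb E_\pi[X\,\Sigma e_c]\lesssim\delta+\sqrt E\,\|\Sigma e_c\|_\pi .$$
Since $\delta\le E$, this gives $\|\Sigma e_c\|_\pi^2\lesssim E$.

For the other term, put $g(s)=\|\pi(s)-\pi_\tau^*(s)\|_1^2$. The performance difference lemma started at $s$, together with Jensen's inequality, gives $\Delta^2\le h^3V_g^{\pi_\tau^*}$. Pinsker's inequality gives $J_g^{\pi_\tau^*}\lesssim E$. Furthermore,
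$$\big(\Sigma(\gamma P\Delta-\Delta)\big)^2\le2(T+1)\,\Sigma\big(\Delta^2+\gamma P(\Delta^2)\big).$$
On $\mathcal T^c$, change the measure to $\mathbb P_*$ and apply (11). On $\mathcal T$, use $|\Delta|\le2h$, (10) and (12). Both contributions are $\tilde{\mathcal O}(E)$.

**Step 5: Second bound in (6).** By (13), the event $\mathcal T$ contributes $\tilde{\mathcal O}(\sqrt E\,n)$ to $\mathbb E_\pi[XZ_0]$. On $\mathcal T^c$, write
$$Z_0=\Sigma e_0-\tau\Sigma(\gamma PV_\ell^\pi-V_\ell^\pi)-\tau\Sigma\ell .$$
The first term contributes $\tilde{\mathcal O}(\delta)$ by (13). The second contributes $\tilde{\mathcal O}(\tau D+\delta)$ by (11), applied to $g(s)=\mathrm{KL}(\pi(s)\Vert\pi_\tau^*(s))$.

For the third term, note that $y=\mathbb E_\pi[X(1-\exp(-\Sigma\ell))]$. The function $\varphi(t)=\exp(-t)-1+t\ge0$ satisfies
$$|t\,\mathbf 1_{t\le1}-(1-\exp(-t))|\le3\varphi(t).$$
Moreover, $\mathbb E_\pi[\varphi(\Sigma\ell)|T]=\mathbb E_\pi[\Sigma\ell|T]\lesssim(T+1)/\tau$ and $\mathbb E_\pi\varphi(\Sigma\ell)=D$. By (10),
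$$\big|\mathbb E_\pi[X\,\Sigma\ell\,\mathbf 1_{\mathcal T^c}]-y\big|\lesssim D+\delta .$$
This proves (6).

Finally, orthogonality gives $\mathbb E_\pi[XZ_c]=\mathbb E_\pi[X^2]-\|X-Z_c\|_\pi^2$. Taking $f=X$ in (8) and using $|\mu|\le2\sqrt E$ proves (7). ∎

## D Proof of Lemma 4

By Lemma 1, we may assume $\Phi\le2E$. When we differentiate $D=\mathbb E_\pi\Sigma\ell$, the derivative of $\ell$ has mean zero. The projection property from Appendix C therefore gives
$$\tau\dot D=h\tau\,\mathbb E_\pi[\Sigma\ell\,(\mu Z_c+Z_0)]=-hn^2-h\mu\,\mathbb E_\pi[XZ_0].$$

Let $\Gamma=\tau D+h\tau\mu^2/2$. By (5) and (6), the terms $\pm h\tau\mu y$ cancel in $\dot\Gamma$, and
$$\dot\Gamma\le-hn^2+\tilde{\mathcal O}\big(\sqrt E(\delta+\tau D)+En\big)\le-\tau\Gamma-\tfrac12n^2+\tilde{\mathcal O}\big(\tau\Gamma+\sqrt E(\delta+\tau D)+E^2\big).$$
Lemma 1 gives $[\Gamma]\lesssim\delta$ and $[\tau D]\le\delta$. Also, $\sqrt E\,\delta=\tau E^{3/2}\le\tau^2E+E^2$. Hence (3) yields
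$$\tau\,\overline{\lim}\,\Gamma+[n^2]\lesssim\tau^2E+E^2 .$$
This proves the bound on $\tau D$. It also gives $\sqrt E\,[n]\lesssim\delta+E^{3/2}$, which proves the bound on $[R]$. ∎

## E Proof of Lemma 5

Again assume $\Phi\le2E$, and put $\kappa=\|X\|_*$. For $2\le j\le6$, (10) gives $\mathbb E_*|X|^j\lesssim\kappa^2+\delta$. Splitting on $\mathcal T$ then gives $\mathbb E_\pi|X|^j\lesssim\kappa^2+E$. By (12),
$$|y|\lesssim\sqrt E(\kappa+\sqrt E).$$
This proves the lemma if $\kappa\lesssim\sqrt E$. We may therefore assume that $\kappa/\sqrt E$ exceeds any fixed factor of the kind hidden by $\lesssim$.

**Step 1: Splitting the stiffness.** Define
$$b=\mathbb E_*[X^3]/\kappa^2,\qquad f=X^2-bX,\qquad w=\mathbb E_\pi f,\qquad \sigma=by/\kappa^2 .$$
Then $\mathbb E_\pi[X^2]=w+by$, $|b|\lesssim1$, $\mathbb E_*f=\kappa^2$ and $\mathbb E_*[fX]=0$. Both $f$ and $fX$ have norm $\tilde{\mathcal O}(\kappa)$ under both laws. By (12),
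$$|y|+|w-\kappa^2|+|\mathbb E_\pi[fX]|\lesssim\kappa\sqrt E.\tag{14}$$
In particular, $|\sigma|\lesssim\sqrt E/\kappa$, and we may assume $|\sigma|\le1/4$ and $|w/\kappa^2-1|\le1/4$.

By (6) and (14), $|\mathbb E_\pi[fZ_c]|\lesssim\kappa\sqrt E$. Hence (8) gives $\dot w=\tilde{\mathcal O}(\kappa(E+n))$.

**Step 2: The second potential.** Let
$$\Psi=y^2-\frac{2b}{3\kappa^2}y^3+hw\mu^2\ \ge\ \tfrac34(y^2+\kappa^2\mu^2).$$
Since $\Psi$ is increasing in $\mu^2$, (5) and (7) give
$$\dot\Psi\le2h\mu y\,\sigma(\kappa^2-w-by)+h\dot w\mu^2-2h\tau\big((1-\sigma)y^2+w\mu^2\big)+\tilde{\mathcal O}(R|y|).$$
We bound the first three terms separately.

- The first is $\tilde{\mathcal O}(E^{3/2}|y|)$ by (14).
- The second is $\tilde{\mathcal O}(\kappa|\mu|\sqrt E(E+n))=\tilde{\mathcal O}(R\kappa|\mu|)$.
- The third is at most $-2\tau\Psi+\tau|\sigma|y^2$, and $\tau|\sigma y|\lesssim\tau E=\delta$.

Therefore $\dot\Psi\le-2\tau\Psi+\tilde{\mathcal O}(R)\sqrt\Psi$. By concavity of the square root, $\Upsilon=\sqrt{\Psi+E^2}$ satisfies $\dot\Upsilon\le-\tau\Upsilon+\tau E+\tilde{\mathcal O}(R)$. The lemma follows from (3) and Lemma 4. ∎

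## F Proof of Theorem 1

We always have $\mathrm{Err}\le h$, which settles the case $\tau<\delta$. Let $\tau\ge\delta$, so that $E\le1$.

Lemma 2 gives $\mathrm{Err}(\pi_\tau^*)\lesssim\tau$. Applying (12) to $\Sigma r$ and $\Sigma c$ then gives $\overline{\lim}\,\mathrm{Err}\lesssim\tau+\sqrt E$.

On the other hand, Lemmas 2, 4 and 5 give $\overline{\lim}\,\mathrm{Err}\lesssim\tau+E+E^{3/2}/\tau$. The middle term can be dropped, since $E>\tau$ implies $E\le E^{3/2}/\tau$. ∎

## G Proof of Theorem 2

Symbols introduced in this appendix are local to it. Put $L=\log(1/\delta)$ and
$$p_0=\frac{\delta}{\bar\tau L^6},\quad \varpi=\frac{\min\{\sqrt\beta,\ p_0/\bar\tau\}}{L^2},\quad \kappa=\frac{\varpi}{\sqrt\beta},\quad U=\frac{\sqrt{p_0}}{\varpi},\quad Y=\kappa^2U,\quad Q=\bar\tau L^2 .$$
The oscillation will have frequency $\varpi$ and amplitude $Y$. Since $Y=\varpi\sqrt{p_0}/\beta$, it is at least $L^{-11}$ times the minimum in the theorem.

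**Step 1: The case $Y<L^6\bar\tau$.** Take one state, actions $(a_1,a_2)\in\{0,1\}^2$, $c\equiv1$ and $r=(\tau a_1+\delta a_2)/2$. Under $\pi_\theta$, let $a_1$ have log-odds $\theta$, and let $a_2$ be an independent fair bit.

The residual has magnitude $\delta/4$ everywhere, so Assumptions 1–4 hold. The NPG is $\tau(1/2-\theta)$. Hence the optimality gap converges to $\tau/(2+2\sqrt e)+\delta/4\ge\bar\tau/6$, which proves the theorem in this case.

From now on, assume $Y\ge L^6\bar\tau$. It suffices to obtain a floor of $Y/2$. Since $Y\le p_0/(\beta\bar\tau)$, we have $\beta\bar\tau^2\le p_0L^{-6}$. It follows that
$$\bar\tau\le\delta^{1/3},\qquad \kappa\le L^{-2},\qquad U^2\le p_0/\kappa^2\le L^{-2},\qquad \beta\bar\tau/\varpi\le L^{-6},\qquad \epsilon_1:=\frac{\bar\tau L}{\varpi U^2}\le\frac1L.\tag{15}$$
Below, $o(\cdot)$ refers to $\delta\to0$ and is uniform in $\tau$ and $\beta$. After fixing $(\delta,\tau,\beta)$, we choose three further positive numbers $\iota,\varsigma,\varepsilon$ sufficiently small, in that order.

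**Step 2: The CMDP.** Let $\gamma=0$ and $\rho=(\frac{1-\varsigma}2,\frac{1-\varsigma}2,\varsigma)$. Put $\Delta=\tau\log\kappa^{-2}=\mathcal O(\tau L)$. Let $A$ be a multiple of 12 with $\delta^{-3}\le A-7\le2\delta^{-3}$. There are four types of action, with the following multiplicities.

| Type | $r$ | $c$ | State 1 | State 2 | State 3 |
|---|---|---|---|---|---|
| neutral | $1/2$ | $0$ | $A/3$ | $A-7$ | $A/4$ |
| $+$ | $1/4-\Delta$ | $1$ | $A/3$ | $3$ | $A/4$ |
| $-$ | $3/4-\Delta$ | $-1$ | $A/3$ | $3$ | $A/4$ |
| waste | $0$ | $0$ | $0$ | $1$ | $A/4$ |

Assumption 1 holds with $c_{\rm slat}=1$. With $m=\lambda-1/4$, the types $\pm$ have $r+\lambda c=1/2-\Delta\pm m$. Every policy satisfies $J_r+J_c/4\le1/2$, with equality only if it plays neutral actions alone. Thus $J_r^{\pi^*}=1/2$, and $\pi^*$ plays only neutral actions.

Call the seven non-neutral actions at state 2 *rare*. We claim that each has probability at most $6\delta^3$ under every $\pi_{\tau'}^*$. For $\tau'>0$, this policy is proportional to $\exp((r+\lambda_{\tau'}^*c)/\tau')$. Let $m^*=\lambda_{\tau'}^*-1/4$.

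If $m^*>0$, then $J_c^{\pi_{\tau'}^*}>0$, which forces $\lambda_{\tau'}^*=0$, a contradiction. So $m^*\le0$, and dual optimality gives $J_c^{\pi_{\tau'}^*}\ge-\tau'\lambda_{\tau'}^*\ge-1/4$. Every state has nonpositive mean cost, so state 1 has mean cost at least $-5/8$. With $t_\pm=\exp((\pm m^*-\Delta)/\tau')$, this reads
$$\frac{t_--t_+}{1+t_-+t_+}\le\frac58 .$$
Since $t_+\le1$, we get $t_-\le6$. The claim follows because state 2 has at least $\delta^{-3}$ neutral actions.

**Step 3: The policy class.** Let $\theta=(\bar u,u,b,z,w)$. Unless stated otherwise, actions of the same type are equally likely.

*State 1.* The types neutral, $+$ and $-$ have logits $0$, $\bar u+u$ and $\bar u-u$.

*State 2.* A rare action is played with probability $p=e^b/(1+e^b)$. Given this event, the waste action is played with probability $q(b)=Q\phi(b-\log p_0)$. Here $\phi\ge1$ is a fixed smooth function that equals $\exp(t^2)$ on $[-3,3]$ and is constant outside $[-4,4]$. If the rare action is not waste, its sign and its label $j\in\{0,1,2\}$ are drawn independently, with probabilities
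$$\frac{e^{\pm z}}{2\cosh z}\qquad\text{and}\qquad\frac{1+\varepsilon\,\alpha(\theta)\cos(z/\varepsilon+2\pi j/3)}3 .$$
The function $\alpha:\mathbb R^5\to[0,3]$ is smooth and has compact support inside $\{|z|\le1\}$. It is specified in Step 5.

*State 3.* The types $\pm$ have probabilities $1/4\pm\iota\sin w$. The neutral and waste types have probabilities $1/4+4\iota\cos w$ and $1/4-4\iota\cos w$.

All log-probabilities have bounded first and second derivatives, so Assumption 2 holds. Without the label, the Fisher matrix is block diagonal, positive definite, continuous and periodic in $w$. The label adds a positive semidefinite matrix. A lower bound on the action probabilities confines $(\bar u,u,b,z)$ to a compact set, so Assumption 4 holds.

**Step 4: The NPG and its residual.** Fix $\lambda\in\Lambda$ and $\tau'\in[0,1]$, and let $g=r+\lambda c-\tau'\log\pi_\theta$.

Outside the support of $\alpha$, the label has no effect. On this compact set, it adds $-\alpha\sin(z/\varepsilon+2\pi j/3)+\mathcal O(\varepsilon)$ to the $z$-score of the signed rare actions. It changes the other scores and the advantage by $\mathcal O(\varepsilon)$. The formulas below omit the resulting errors, which tend to zero with $\varepsilon$ uniformly in $(\theta,\lambda,\tau')$.

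At state 1, the advantage is fitted exactly, and
$$\omega_{\bar u}=-\Delta-\tau'\bar u,\qquad \omega_u=m-\tau'u.\tag{16}$$

At state 2, consider the orthogonal functions
$$\chi_0=\mathbf 1_{\rm rare}-p,\qquad \chi_1=\mathbf 1_{\rm rare}(\mathbf 1_{\rm waste}-q),\qquad \chi_2=\mathbf 1_{\rm signed}(c-\tanh z).$$
The $b$-score is $\chi_0+\frac{q'}{q(1-q)}\chi_1$. The $z$-score is $\chi_2$ plus the label term, which has conditional mean zero and variance $\alpha^2/2$. The advantage is $D_0\chi_0-D_1\chi_1+(m-\tau'z)\chi_2$, where
$$D_0=\mathbb E[g\mid{\rm rare}]-g({\rm neutral}),\qquad D_1=\mathbb E[g\mid{\rm signed}]-g({\rm waste}).$$
With $I_q=q'^2/(q(1-q))=\mathcal O(Q)$, least squares gives
$$\omega_b=D_0-\frac{q'D_1+I_qD_0}{1-p+I_q},\qquad \omega_z=K\,(m-\tau'z),\qquad K=\frac1{1+\frac12\alpha^2\cosh^2z}.\tag{17}$$

We have $D_1=\mathcal O(L)$ everywhere. Wherever $q'\ne0$, we also have $p=\mathcal O(p_0)$ and $D_0=\mathcal O(L)$. Thus the residual on the neutral actions is
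$$-p(\omega_b-D_0)=\mathcal O(p_0QL)=\mathcal O(\delta/L^3).$$
On the rare actions the residual is $\mathcal O(L)$, because $q'/q$ is bounded and $\alpha$ vanishes for $|z|>1$.

At state 3, the conditional Fisher information is $\Theta(\iota^2)$, and the entropy has derivative $\mathcal O(\iota^2)$. Hence
$$\omega_w=\Theta(1/\iota)\,(m\cos w-\sin w)+\mathcal O(1).\tag{18}$$
The residual there is $\mathcal O(1)$, since the advantage is $\mathcal O(1)$ and each type has probability at least $1/8$.

By Step 2, the transferred error is therefore $\mathcal O(\delta^2L^{-6}+\delta^3L^2+\varsigma)$, plus a term that vanishes with $\varepsilon$. This is below $\delta^2$, so Assumption 3 holds.

**Step 5: Slow and fast variables.** Now set $\tau'=\tau$. Dots denote derivatives along the vector field given by (16)–(18) and $\dot m=-\beta(J+\tau/4+\tau m)$, where $J$ is the limit of $J_c$ as $\varsigma\to0$. We first work on the invariant set $\bar u=\log\kappa^2$, on which
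$$J=\frac{\kappa^2\sinh u}{1+2\kappa^2\cosh u}+\frac12p(1-q)\tanh z .$$

For $|w|<\pi/2$, introduce coordinates $(x,v,\hat v,\zeta,\xi)$ by
$$u=Ux,\quad m=\sqrt{p_0}\,v,\quad \tan w=\sqrt{p_0}\,\hat v,\quad z=\frac u2+U\zeta,\quad b=\log p_0+2\log\cosh z+\xi .$$
Consider the box $|x|,|v|,|\zeta|,|\xi|\le2$, $|\hat v-v|\le2/L$. The dual projection is inactive there. Define
$$f(x,v,\zeta)=v\big(x(2-x^2-v^2)-\zeta\big),$$
and choose $\alpha$ so that, near the box,
$$K=\tfrac12+\epsilon_1f(x,\hat v,\zeta).$$
This is possible because the right side depends only on $\theta$ and lies in $[1/3,2/3]$.

On the box, (15) gives $J=Y(x+o(1))$, and we have $\tau=o(Y)$. Equations (16) and (17) then give, with $f=f(x,v,\zeta)$,
$$\dot x=\varpi(v+o(1)),\qquad \dot v=-\varpi(x+o(1)),\qquad \dot\zeta=\epsilon_1\varpi\,(vf+o(1)).\tag{19}$$

All log-probabilities are $\mathcal O(L)$ on the box. Thus $D_1=1/2+o(1)$ and $D_0=m\tanh z-q/2+o(Q)$. Also, $2\dot z\tanh z=m\tanh z+\mathcal O(\bar\tau L)$. Therefore
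$$\dot\xi=-\tfrac12(q+q')+o(Q)=-\tfrac Q2\big((1+2\xi)e^{\xi^2}+o(1)\big).\tag{20}$$

Finally, define the energy
$$H=\frac{m^2}{2\beta}+\int_0^u\Big(J+\frac\tau4\Big)du',$$
where $\zeta$ and $\xi$ are held fixed in the integral. It satisfies
$$\dot H=-\tau m^2-\tau u(J+\tau/4)+\dot\zeta\,\partial_\zeta H+\dot\xi\,\partial_\xi H .$$
The formula for $J$ gives $\partial_\zeta H=\frac12p_0U^2e^\xi(x+o(1))$ and $\partial_\xi H=\mathcal O(p_0U^2)$. Since $UY=p_0/\beta$ and $U^2Q\le\bar\tau$, every term of $\dot H$ except the third is $\mathcal O(\bar\tau p_0)$. The normalized energy $S=2\beta H/p_0$ thus obeys
$$S=x^2+v^2+o(1),\qquad \dot S=\beta\bar\tau L\,e^\xi\,(xvf+o(1)).\tag{21}$$

**Step 6: A trapping region.** On the circle $x^2+v^2=s$, the average of $xvf$ is $s^2(2-s)/8$, and the average of $vf$ is $-s\zeta/2$. The operator $v\partial_x-x\partial_v$ is diagonal on the monomials in $x\pm iv$, and its kernel consists of the rotation-invariant polynomials. Hence it maps some fixed polynomials $g_1,g_2$ in $(x,v,\zeta)$ to $xvf$ and $vf$ minus their respective averages. Put
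$$\tilde S=S-\frac{\beta\bar\tau L}{\varpi}e^\xi g_1,\qquad \tilde\zeta=\zeta-\epsilon_1g_2 .$$
By (15), both corrections are $o(1)$, and $\dot\zeta,\dot\xi=o(\varpi)$. Equations (19) and (21) now give
$$\dot{\tilde S}=\beta\bar\tau L\,e^\xi\Big(\frac{s^2(2-s)}8+o(1)\Big),\qquad \dot{\tilde\zeta}=\epsilon_1\varpi\Big(-\frac{s\zeta}2+o(1)\Big).\tag{22}$$

Consider the compact subset of the interior of the box defined by
$$1\le\tilde S\le3,\qquad |\tilde\zeta|\le1,\qquad |\xi|\le1,\qquad |\hat v-v|\le1/L .$$
The vector field points strictly inward on every face. For the first two conditions this follows from (22), and for the third from (20). For the fourth it follows from (18) once $\iota$ is small, because $m\cos w-\sin w=\sqrt{p_0}\,(v-\hat v)\cos w$.

By continuity, these strict inequalities persist when $\bar u$ ranges over a small closed interval around $\log\kappa^2$. By (16), the field also points strictly inward on the two new faces. Call the resulting compact set $\mathcal K$. It has nonempty interior.

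For small $\varsigma$ and then small $\varepsilon$, the actual vector field of (2) is uniformly close to the one above, so it also points strictly inward. By compactness, this remains true in a neighborhood of each face. Hence the discrete update (2) maps $\mathcal K$ into itself for all small $\eta$.

Start anywhere in $\mathcal K$. By (19), the point $(x,v)$ rotates forever with radius at least $1-o(1)$. For small $\eta$, each revolution visits both $x\le-0.9$ and $x\ge0.9$. In the first case, $-J_c\ge Y/2$. In the second, the optimality gap is at least $J_c/4\ge Y/8$. ∎

## H Proof of Theorem 3

We combine (5) with a two-time-scale potential of the type used by Yang et al. (2020) and Montenegro et al. (2024). Write $\mathcal L=\mathcal L_\tau(\pi,\lambda)$, let $\hat\lambda$ minimize $\mathcal L_\tau(\pi,\cdot)$ over $\Lambda$, and put
$$g=\mathcal L-\underline{\mathcal L}\ge\tfrac\tau2(\lambda-\hat\lambda)^2,\qquad \Xi=\mathcal L^*-\underline{\mathcal L}+g\ge0 .$$

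The dual update is a projected gradient step on a quadratic with curvature $\tau$. For small $\eta$, it therefore decreases $\mathcal L$ by at least $\beta\eta\tau g$.

The function $\underline{\mathcal L}$ has a Lipschitz gradient along the run, and $\nabla_\theta\mathcal L-\nabla_\theta\underline{\mathcal L}=(\lambda-\hat\lambda)\nabla_\theta J_c$. Also, $\|\nabla_\theta J_c\|_{F^{-1}}^2=h^2\,\mathbb E_{\nu^\pi}[(\Pi A_c^\pi)^2]\le h^4$. Hence the primal contribution to $\dot\Xi$ is
$$\langle\nabla\mathcal L-2\nabla\underline{\mathcal L},\nabla\mathcal L\rangle_{F^{-1}}\le\|\nabla\mathcal L-\nabla\underline{\mathcal L}\|_{F^{-1}}^2\le\frac{2h^4}{\tau}g .$$
The condition on $\beta$ now gives $\dot\Xi\le-2\tau g$.

By (4), $\mu y-\tau D\le\mathcal L-\mathcal L^*=2g-\Xi$. Combining this with (5) yields
$$(\mathrm{KL}+\Xi/\tau)^{\displaystyle\cdot}\le\delta-\tau(\mathrm{KL}+\Xi/\tau).$$
By (3), $\overline{\lim}\,\Xi\le\delta$. Lemma 2 completes the proof. ∎

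## I Proof of Corollary 1

For $\beta=1$, the bounds of Theorems 1 and 2 agree up to logarithmic factors. They are minimized, up to a constant, at $\tau=\delta^{3/7}$. This proves part 1.

For part 2, let $\tau_*=\delta^{3/7}\beta^{-2/7}$. If $\bar\tau\ge\tau_*$, the first term in Theorem 2 suffices. Otherwise, both entries of the minimum are at least $\tau_*$. Indeed, $\delta^{3/2}=\beta\tau_*^{7/2}$, and $\beta\le\delta^{-2}$ implies $\delta\ge\beta\tau_*^3$.

For part 3, apply Theorem 3 with $\tau=\delta$, and use $\bar\tau\ge\delta$ in Theorem 2. ∎
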